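\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fr}{\mathrm{f}}

\begin{document}

\title{A Sharp Dominance Threshold for Minimum Trace Factor Analysis of Random Loadings under Graphical Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a latent star, Constrained Minimum Trace Factor Analysis (CMTFA) returns the true model exactly when no loading exceeds the sum of the others in absolute value. We find the corresponding law for models with many overlapping factors. The loadings are prescribed edge weights of a bipartite graph times independent symmetric multipliers, such as signs or Gaussians. We assume that each factor is spread over polynomially many of the $n$ observables and that the graph has polynomial growth. Every pattern with $O(n)$ factors, weights $O(n^{-1/2})$ and column norms bounded below qualifies. Let $\rho$ be the least ratio of the sum of the row norms of the weight matrix to the sum of its column norms, over all rescalings of the columns. With probability tending to one, CMTFA recovers the model exactly if $\rho\ge1+\epsilon$ and fails if $\rho\le1-\epsilon$. For uncorrelated factors we also give a formula for the solution, with vanishing average error, valid when the noise variances it predicts stay bounded above zero. For factors nested along a tree with product weights, the criterion is a recursion from the leaves to the root. In particular, for $k$ factors with i.i.d.\ Gaussian lower triangular loadings, the threshold is $k/n=1-e^{-\pi/2}$.
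\end{abstract}

\section{INTRODUCTION}
\subsection{Motivation}
Factor analysis explains the covariance matrix $\Sigma_x$ of $n$ observables by a positive semidefinite part $L$, due to common factors, and a diagonal part, due to noise. Minimum Trace Factor Analysis (MTFA) \cite{ledermann} selects the decomposition in which $L$ has least trace. Its constrained version, CMTFA \cite{bentler,della}, also requires nonnegative noise variances. Both are convex programs. The basic question is when they return the model that generated $\Sigma_x$, and what they return otherwise.

Earlier answers are of three kinds. The first concerns a single factor. The recovery condition goes back to Ledermann \cite{ledermann}: no loading may dominate the sum of the others. Hasan, Wei and Moharrer \cite{hasan} solved CMTFA for this latent star on both sides of the condition, and proposed to continue with richer latent graphs. Their paper is our starting point.

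The second is a sufficient condition. Saunderson, Chandrasekaran, Parrilo and Willsky \cite{saunderson} proved recovery when the orthogonal projector onto the factor space has all diagonal entries below $1/2$. This condition is not necessary, and it cannot hold with $k\ge n/2$ factors.

The third concerns a uniformly random factor space, for which recovery is equivalent to fitting an ellipsoid through standard Gaussian points \cite{saunderson}. The transition at $n-k\sim2\sqrt n$ was recently established in \cite{mw,cerda}, and non-Gaussian points are studied in \cite{ks}. The replica calculation in \cite{mk} predicts that larger fluctuations in the lengths of the points make fitting harder. A uniformly random factor space, however, has no graphical structure: all observables are alike, and all load on all factors.

We consider models in which the graph and the strength of each edge are prescribed. To our knowledge, no sharp recovery condition has been published for such models when the number of factors is large. It turns out that one number decides recovery. For an $n\times k$ matrix $W=(w_{ia})$ of edge weights, put
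\begin{equation}\label{rho}
\rho(W)=\min_{b\ge0,\ b\ne0}\
\frac{\sum_i\big(\sum_a w_{ia}^2b_a^2\big)^{1/2}}
{\sum_a\big(\sum_i w_{ia}^2b_a^2\big)^{1/2}} .
\end{equation}
Our probabilistic results hold as $n\to\infty$ under assumptions (A1)--(A3) of Section III. These ask for small individual weights, polynomial growth of the graph, and independent symmetric multipliers on the edges. The contributions are as follows.
\begin{itemize}
\item If $\rho\ge1+\epsilon$, CMTFA recovers the model exactly with high probability (Theorem \ref{nd}). If $\rho\le1-\epsilon$, it fails with high probability (Theorem \ref{dm}). Both statements allow arbitrary positive noise variances and an arbitrary nonsingular factor covariance.
\item For uncorrelated factors, we determine the MTFA solution up to a vanishing average error on the diagonal. The formula also holds for CMTFA when the predicted noise variances stay bounded above zero (Theorem \ref{formula}).
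\item For factors nested along a tree, with product weights, we compute $\rho$ by a recursion (Theorem \ref{tree}). This gives the threshold $k/n=1-e^{-\pi/2}$ for lower triangular loadings of equal variance (Corollary \ref{triangular}).
\end{itemize}
For constant weights $\rho=\sqrt{n/k}$, and in that special case \cite{mw,cerda} locate the Gaussian transition more finely than we do. Our assumptions also exclude the dominant stars of \cite{hasan}. The dominance found here is a collective effect of many small loadings.

The main step is an exact dual certificate. As in \cite{saunderson}, we choose its diagonal weights by solving a linear system whose matrix is a Hadamard square. We replace their orthogonal projector by a block of the inverse of a nonsymmetric random matrix built from the dual of \eqref{rho}. That matrix has the form appearing in the Ihara--Bass formula, which was used for semidefinite programs on random graphs in \cite{fan}; see also \cite{sen}. Its spectrum is controlled by the theory of \cite{bbvh,bvh}. The operator inequality behind our failure result is of the type found by Lehner \cite{lehner}; see also \cite{pvh}.

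Sections II and III fix the notation and the model. Sections IV and V treat the non-dominant and the dominant case. Section VI evaluates the formulas in examples, Section VII treats trees, and Section VIII concludes.

\section{Definitions and Notations}
We write $\|\cdot\|$ for Hilbert space norms and their operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The symbol $\|\cdot\|_\infty$ denotes the largest absolute entry of a vector or the largest absolute row sum of a matrix. The entrywise product is $\circ$. A \emph{correlation matrix} is a positive semidefinite matrix with unit diagonal.

Observables are indexed by $i,j$ and factors by $a$. Let $W\ge0$ have no zero column. Its \emph{latent graph} is the bipartite graph in which $i\sim a$ when $w_{ia}>0$. For $b\in\mathbb R_+^k$ put
\[
c_a=\Big(\sum_iw_{ia}^2\Big)^{1/2},\qquad
m_i(b)=\Big(\sum_aw_{ia}^2b_a^2\Big)^{1/2}.
\]
Thus $\rho$ is the minimum of $\sum_im_i(b)/\sum_ac_ab_a$. We call $W$ \emph{dominant} if $\rho<1$ and \emph{non-dominant} otherwise.

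For a nonnegative $n\times k$ matrix $y$ supported on the edges, the \emph{supply} of factor $a$ is $s_a(y)=\sum_iw_{ia}y_{ia}$. We call $y$ an \emph{allocation} if each of its rows has norm at most $1$.

We use some standard facts from free probability \cite{ns}. Let $\mathcal F$ be the Hilbert space with an orthonormal basis of all finite words in the edges, and let $\Omega$ be the empty word. The operator $\ell_e$ prefixes the letter $e$. The $\ell_e$ are isometries with orthogonal ranges, so
\begin{equation}\label{fock}
\ell_e^*\ell_{e'}=\mathbf 1_{e=e'}I,\qquad
\sum_e\ell_e\ell_e^*\preceq I,\qquad \ell_e^*\Omega=0 .
\end{equation}
The operators $\ell_e+\ell_e^*$ form a free semicircular family. On the $C^*$-algebra they generate, $T\mapsto\langle\Omega,T\Omega\rangle$ is a faithful trace. The trace of a product of them is the number of non-crossing pairings that match equal letters.

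If a matrix $M$ is an affine function of scalars $g_e$, its \emph{free model} $M^\fr$ is obtained by replacing $g_e$ with $\ell_e+\ell_e^*$. For a matrix $T$ with entries in this algebra, the trace property gives
\begin{equation}\label{row}
\sum_v\|T_{uv}\Omega\|^2=\sum_v\|(T_{uv})^*\Omega\|^2\le\|T\|^2 .
\end{equation}

\section{Formulation of the Problem}
Let $\vec X=A\vec Y+\vec Z$, where $\vec Y\sim\mathcal N(0,\Phi)$ and $\vec Z\sim\mathcal N(0,D_0)$ are independent, $\Phi\succ0$, and $D_0\succ0$ is diagonal. We are given the population covariance
\[
\Sigma_x=A\Phi A^T+D_0 .
\]
MTFA minimizes $\Tr L$ over all $L\succeq0$ for which $\Sigma_x-L$ is diagonal. CMTFA adds the constraint $\Sigma_x-L\succeq0$. We say that CMTFA \emph{recovers the model} if $A\Phi A^T$ is its unique solution.

The loadings are $A_{ia}=w_{ia}g_{ia}$, where $W$ is deterministic. Fix $C_0\ge1$ and $0<\gamma<1/2$. We assume that the following hold for some $q\in[n^\gamma,n]$.
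\begin{enumerate}
\item[(A1)] $w_{ia}\le C_0/\sqrt q$ and $c_a\ge1/C_0$ for all $i,a$.
\item[(A2)] For every $m\ge1$, each ball of radius $m$ in the latent graph has at most $C_0\,q\,m^{C_0}$ vertices.
\item[(A3)] The $g_{ia}$ are independent and symmetric, have variance $1$, and satisfy $|g_{ia}|\le q^{1/2-\gamma}$.
\end{enumerate}
The letter $C$ denotes constants that depend only on the parameters declared fixed. ``With high probability'' (w.h.p.) means with probability tending to $1$ as $n\to\infty$, uniformly over such models. The assumptions imply that degrees are at most $Cq$, that rows and columns of $W$ have norm at most $C$, and that $k\le Cn$.

If $q=n$ and $k=O(n)$, then (A2) holds for every graph. Smaller values of $q$ allow banded and spatially local patterns. Assumption (A3) includes random signs. It also includes multipliers that are nonzero only with probability $q^{2\gamma-1}$, so the graph of nonzero loadings can be a sparse random graph.

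All our results extend to i.i.d.\ multipliers with a fixed symmetric law of variance $1$ and finite moments of every order, such as the Gaussian. Indeed, setting to zero those that exceed $q^{1/4}/2$ in absolute value changes nothing w.h.p. Restoring unit variance then multiplies $W$ by a scalar that tends to $1$.

We first record the dual form of \eqref{rho}. For $\lambda\ge1$, let $b^{(\lambda)}$ be the maximizer over $b\ge0$ of the strictly concave function
\begin{equation}\label{psi}
\Psi_\lambda(b)=2\sum_ac_ab_a-2\lambda\sum_im_i(b)-\|b\|^2,
\end{equation}
and put $b^*=b^{(1)}$. By homogeneity, $b^{(\lambda)}\ne0$ if and only if $\lambda\rho<1$.

\begin{lem}\label{dual}
(i) For $t>0$, we have $\rho\ge t$ if and only if some allocation has $s_a=tc_a$ for all $a$.

(ii) Some allocation has $s_a=c_a-b_a^*$ for all $a$.
\end{lem}
\begin{proof}
By Cauchy--Schwarz, $\sum_im_i(b)$ is the maximum of $\sum_ab_as_a(y)$ over the compact convex set of allocations. The minimax theorem gives $\rho=\max_y\min_as_a(y)/c_a$. It also gives a saddle point $(b^*,y)$ of $2\sum_ab_a(c_a-s_a(y))-\|b\|^2$, and there $b_a^*=(c_a-s_a(y))_+$. In both cases, any surplus supply is removed by scaling down columns of $y$.
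\end{proof}

We need one external result on random matrices.

\begin{thm}[\cite{bbvh,bvh}]\label{free}
Let $M=M_0+\sum_eg_eM_e$, where $M_0,M_e$ are deterministic real symmetric matrices of size at most $Cn$, and the $g_e$ are independent with mean $0$ and variance $1$. Suppose that the $M_e$, apart from $M_0$, have disjoint supports, that $\|\sum_eM_e^2\|\le C$, and that $|g_e|\,\|M_e\|_F\le Cn^{-c}$ almost surely for a fixed $c>0$. Then for every fixed $\eta>0$, w.h.p.\ the spectrum of $M$ lies within distance $\eta$ of the spectrum of $M^\fr$.
\end{thm}

This is a special case of the sharp matrix concentration theorem in \cite[Sec.~2.3]{bvh}. In the notation of that paper, $\sigma=O(1)$, the parameters $\sigma_*,v,R$ are $O(n^{-c})$, and one takes $t=\log^2n$.

\section{Non-dominant Case}
To prove recovery we construct a correlation matrix $R$ with $RA=0$. Three lemmas lead to it. The first spreads out an allocation.

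\begin{lem}\label{flat}
For every $\eta>0$ there is $K=K(\eta,C_0)$ with the following property. If $y$ is an allocation with $s_a(y)\le2c_a$ for all $a$, then some $\tilde y\ge0$ supported on the edges has the same supplies, entries at most $K/\sqrt q$, and rows of norm at most $1+\eta$.
\end{lem}
\begin{proof}
Let $T\ge1$. Call $a$ heavy if $\sum_iy_{ia}^2>T$. Obtain $y^0$ from $y$ by setting to zero the heavy columns and all entries above $T^2/\sqrt q$. Let $l_a=s_a(y)-s_a(y^0)$, so that $l_a\le2c_a$. If $a$ is not heavy, then $w_{ia}\le C_0y_{ia}/T^2$ on the deleted entries, and so $l_a\le C_0/T$.

Put $\tilde y_{ia}=y^0_{ia}+l_aw_{ia}/c_a^2$. This restores the supplies, and the entries are at most $(T^2+C)/\sqrt q$. The columns adjacent to $i$ are supported within distance $2$ of $i$. By (A2) their squared norms add up to at most $Cq$, so at most $Cq/T$ of them are heavy. Hence
\[
\sum_a(l_aw_{ia}/c_a^2)^2\le C/T+C/T^2,
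\]
which is at most $\eta^2$ for large $T$.
\end{proof}

The second lemma describes the squared entries of a matrix polynomial. From now on $u,v$ range over all $n+k$ vertices, and $g_{ai}=g_{ia}$.

\begin{lem}\label{walks}
Let $M$ have deterministic diagonal entries bounded by $C$. Off the diagonal let $M_{uv}=x_{uv}g_{uv}$, where $x$ is deterministic, supported on the edges, and $|x_{uv}|\le C/\sqrt q$. Let $P$ be a fixed real polynomial in $M$ and $M^T$, and let $P^\fr$ be the same polynomial in $M^\fr$ and its adjoint. Put
\[
Q^P_{uv}=\|P^\fr_{uv}\Omega\|^2,\qquad F=P\circ P-\E(P\circ P).
\]
Then $\|\E(P\circ P)-Q^P\|_\infty\to0$. For each deterministic $z$ with $\|z\|_\infty\le1$, w.h.p.
\[
\|F\|\le q^{-\gamma/2}\quad\text{and}\quad\|Fz\|_\infty\le q^{-\gamma/2}.
\]
\end{lem}
\begin{proof}
We adapt the counting used in the central limit theorem for Wigner matrices \cite[Sec.~2.1]{agz}. The entry $P_{uv}^2$ is a sum over closed walks of bounded length that start at $u$ and have a marked visit to $v$. A walk with $t$ steps contributes the product of its multipliers times a coefficient of size $O(q^{-t/2})$.

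Consider a bounded number of such walks whose union is connected and contains a given vertex. Suppose they have $t$ steps in all and visit $d+1$ vertices. There are $O(q^d)$ such families. By symmetry, the product of their monomials has mean zero unless every edge is used an even number of times. In that case at least $d$ edges are used, each at least twice, and (A3) bounds the mean by $q^{(1/2-\gamma)(t-2d)}$. By H\"older's inequality, the same holds up to a constant if each monomial is first centered. So the families with given $t$ and $d$ contribute in absolute value at most
\begin{equation}\label{count}
Cq^{\,d-t/2+(1/2-\gamma)(t-2d)}=Cq^{-\gamma(t-2d)},\qquad t\ge2d .
\end{equation}

The entry $Q^P_{uv}$ is the same sum as $\E P_{uv}^2$, with semicircular moments in place of ordinary ones. These are bounded and vanish unless every edge is used an even number of times, so \eqref{count} applies to them too. If $t=2d$, the walk traverses each edge of a tree exactly twice. The resulting pairing is non-crossing, and both moments equal $1$. The other walks contribute $O(q^{-\gamma})$ to each absolute row sum. This proves the first claim.

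Now expand $\E(Fz)_u^{2p}$ and $\E\Tr(FF^T)^p$. Each term is a connected family of $2p$ closed walks with centered monomials. By independence, it vanishes unless every walk shares an edge with another. We claim that a nonvanishing term has $t-2d\ge2p$.

Fix a spanning tree of the union. Then $t-2d$ counts all steps outside the tree, together with all steps beyond the second on each tree edge. A walk that leaves the tree accounts for at least one step of the first kind. Every other walk uses each of its edges at least twice. Let each such walk choose an edge that it shares with another walk. An edge chosen by $h\ge1$ walks is used at least $\max(2h,3)\ge h+2$ times. This proves the claim.

It follows that $\E(Fz)_u^{2p}\le Cq^{-2p\gamma}$ and $\E\Tr(FF^T)^p\le Cnq^{-2p\gamma}$. By Markov's inequality, the asserted bounds fail with probability at most $Cnq^{-p\gamma}$. This tends to zero for a fixed $p>\gamma^{-2}$.
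\end{proof}

The third lemma is the central one. Its error is multiplicative, so it gives an exact zero for every factor whose supply equals $c_a$.

\begin{lem}\label{cert}
Fix $K$, $\theta\in(0,1)$ and $\eta>0$. Let $y\ge0$ be deterministic and supported on the edges, with $y_{ia}\le K/\sqrt q$ and $\sum_ay_{ia}^2\le\theta$ for all $i$. Then w.h.p.\ there is a correlation matrix $R$ such that
\[
(A^TRA)_{aa}\le(1+\eta)\big(c_a-s_a(y)\big)^2\quad\text{for all }a .
\]
\end{lem}
\begin{proof}
Put $x_{ia}=-y_{ia}$ and $x_{ai}=w_{ia}/c_a$, and let the other entries of $x$ be zero. Define
\[
M_{uv}=x_{uv}g_{uv}\ \ (u\ne v),\qquad
M_{uu}=1+\sum_vx_{uv}x_{vu}.
\]
In particular $M_{aa}=1-s_a(y)/c_a$. Let $\Pi=x\circ x$. The row sums of $\Pi$ are at most $\theta$ at observables and equal $1$ at factors. In this proof $C$ depends only on $C_0,\gamma,K,\theta$.

\emph{Step 1: the free model factorizes.} Define operator matrices by $\mathcal C_{uv}=x_{uv}\ell_{uv}$ and $\mathcal D_{uv}=x_{uv}\ell_{uv}^*$, where $\ell_{uv}$ belongs to the unordered edge $\{u,v\}$. By \eqref{fock}, $\mathcal D\mathcal C$ is diagonal with entries $\sum_vx_{uv}x_{vu}$. Therefore
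\[
M^\fr=(I+\mathcal D)(I+\mathcal C).
\]
For $h\in\mathcal F^{n+k}$, orthogonality of the ranges gives
\begin{equation}\label{markov}
\|(\mathcal Ch)_u\|^2=\sum_v\Pi_{uv}\|h_v\|^2 .
\end{equation}
The same identity holds for $\mathcal D^*$ with $\Pi^T$. So $\|\mathcal C^m\|^2$ is at most the largest column sum of $\Pi^m$, and $\|\mathcal D^m\|^2$ is at most its largest row sum.

Since the graph is bipartite, the row sums of $\Pi^m$ are at most $\theta^{\lfloor m/2\rfloor}$. For $m\ge1$, the entries of $\Pi^m=\Pi^{m-1}\Pi$ are then at most $C\theta^{m/2}/q$. By (A2), its column sums are at most $Cm^{C_0}\theta^{m/2}$. Both Neumann series converge, so $M^\fr$ and $G^\fr:=(M^\fr)^{-1}$ have norm at most $C$.

The operator $\mathcal D$ annihilates the vector $e_v\otimes\Omega$. Hence
\[
G^\fr(e_v\otimes\Omega)=\sum_{m\ge0}(-\mathcal C)^m(e_v\otimes\Omega).
\]
Words of different lengths are orthogonal, so \eqref{markov} yields
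\begin{equation}\label{Q}
\|G^\fr_{uv}\Omega\|^2=Q_{uv},\qquad Q:=(I-\Pi)^{-1}.
\end{equation}

\emph{Step 2: the Hadamard square of the inverse.} Apply Theorem \ref{free} to $\left[\begin{smallmatrix}0&M\\M^T&0\end{smallmatrix}\right]$. W.h.p.\ the singular values of $M$ lie in $[1/C,C]$. Let $G=M^{-1}$.

Fix a small $\eta'>0$. Choose a polynomial $f$ that approximates $1/t$ on $[C^{-2},C^2]$, and put $P=f(M^TM)M^T$. By the choice of $f$, both $\|P-G\|$ and $\|P^\fr-G^\fr\|$ can be made as small as we wish. Cauchy--Schwarz along rows, with \eqref{row} and \eqref{Q}, gives
\begin{align*}
\|G\circ G-P\circ P\|_\infty&\le\|G-P\|\,(\|G\|+\|P\|),\\
\|Q-Q^P\|_\infty&\le\|G^\fr-P^\fr\|\,(\|G^\fr\|+\|P^\fr\|).
\end{align*}
Let $z^0=(I-\Pi)\vec1$. Then $Qz^0=\vec1$, while $z^0_a=0$ and $1-\theta\le z^0_i\le1$. By Lemma \ref{walks}, w.h.p.
\begin{gather}
G\circ G=Q+F+E,\qquad\|E\|_\infty\le\eta',\label{split}\\
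\|F\|\le q^{-\gamma/2},\qquad\|Fz^0\|_\infty\le q^{-\gamma/2}.\notag
\end{gather}
Since $\|G\circ G\|_\infty\le\|G\|^2$, we also have $\|F\|_\infty\le C$. This constant does not depend on $\eta'$.

\emph{Step 3: an exact unit diagonal.} A subscript $o$ denotes restriction to the observables. Bipartiteness gives $Q_o^{-1}=I-(\Pi^2)_o$. This matrix has bounded absolute row and column sums, and hence bounded operator norm. So $J=Q_o^{-1}F_o$ satisfies
\[
\|J\|_\infty\le C,\qquad\|J\|\le Cq^{-\gamma/2}.
\]
For $m=\lceil2\gamma^{-2}\rceil$ we get $\|J^m\|_\infty\le\sqrt n\,\|J\|^m\to0$. The identity
\[
(I+J)^{-1}=\big(I-(-J)^m\big)^{-1}\sum_{t=0}^{m-1}(-J)^t
\]
now shows that $\|(Q_o+F_o)^{-1}\|_\infty\le C$ for large $n$, again independently of $\eta'$. If $\eta'$ is small enough, \eqref{split} implies that $G_o\circ G_o$ is invertible and that its inverse has $\infty$-norm at most $C$.

Let $z_o=(G_o\circ G_o)^{-1}\vec1$, and extend it by zero to the factors. Then
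\[
z_o-z_o^0=-(G_o\circ G_o)^{-1}\big((F+E)z^0\big)_o ,
\]
so $\|z-z^0\|_\infty\le C\eta'$ for large $n$. For small $\eta'$ all $z_i$ are positive. Thus $R=G_o\diag(z_o)G_o^T$ is a correlation matrix.

\emph{Step 4: the residual.} The $(a,j)$ entry of $MG=I$ reads
\[
(A^TG_o)_{aj}=-\big(c_a-s_a(y)\big)G_{aj}.
\]
Consequently
\[
(A^TRA)_{aa}=\big(c_a-s_a(y)\big)^2\,\big((G\circ G)z\big)_a .
\]
By \eqref{split}, the last factor is within $C\eta'$ of $(Qz^0)_a=1$. Taking $\eta'$ small completes the proof.
\end{proof}

\begin{thm}\label{nd}
Assume (A1)--(A3) and $\rho(W)\ge1+\epsilon$ for a fixed $\epsilon>0$. Then w.h.p.\ CMTFA recovers the model, simultaneously for all $\Phi$ and $D_0$.
\end{thm}
\begin{proof}
We may assume $\epsilon\le1$. Lemma \ref{dual} gives an allocation with supplies $(1+\epsilon)c_a$. Apply Lemma \ref{flat} with $\eta=\epsilon/2$ and divide by $1+\epsilon$. The result has supplies $c_a$ and row norms at most $(1+\epsilon/2)/(1+\epsilon)<1$. By Lemma \ref{cert}, w.h.p.\ some correlation matrix $R$ has $\Tr(A^TRA)=0$. Hence $RA=0$.

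Any feasible $L$ equals $A\Phi A^T+\Delta$ with $\Delta$ diagonal, and $\Tr\Delta=\Tr(LR)\ge0$. Equality forces $LR=0$, so $\Delta R=0$. Since $R$ has unit diagonal, $\Delta=0$.
\end{proof}

\section{Dominant Case}
We now exhibit the diagonal correction that lowers the trace. For $b=b^{(\lambda)}$, write $m_i=m_i(b)$ and $\sigma_a=b_a/c_a$, and define
\begin{equation}\label{delta}
\delta_i(b)=m_i-\sum_a\sigma_aw_{ia}^2,\qquad
\mu_i=\max_{a\sim i}\sigma_a ,
\end{equation}
with $\mu_i=0$ if $i$ has no neighbor. If $b_a>0$, then $m_i>0$ for every $i\sim a$, and differentiating \eqref{psi} in $b_a$ gives
\begin{equation}\label{kkt}
\sigma_a(1+\lambda\zeta_a)=1,\qquad
\zeta_a:=\sum_{i\sim a}w_{ia}^2/m_i .
\end{equation}
Differentiating along the ray through $b$ gives $\sum_ac_ab_a-\lambda\sum_im_i=\|b\|^2$. Therefore
\begin{equation}\label{sumdelta}
\sum_i\delta_i(b)=-\|b\|^2-(\lambda-1)\sum_im_i .
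\end{equation}

Dominance may be confined to a small part of the graph. The error term in the next lemma is weighted by $\mu_i$ so that it is confined in the same way.

\begin{lem}\label{feas}
Let $b=b^{(\lambda)}$ with $\lambda\ge1$. Then $\mu_i\le1$ and $\sum_i\mu_i\le C\sum_im_i$, where $C$ depends only on $C_0$. For every fixed $\eta>0$, w.h.p.
\[
AA^T+\diag\big(\delta_i(b)+\eta\mu_i\big)\succeq0 .
\]
\end{lem}
\begin{proof}
Equation \eqref{kkt} gives $\sigma_a\le1$. If $b_a>0$, Cauchy--Schwarz gives $c_a^4\le\zeta_a\sum_jw_{ja}^2m_j$, and so
\[
\sigma_a\le\frac1{\zeta_a}\le\frac Cq\sum_{j\sim a}m_j .
\]
Thus $\mu_i$ is at most $C/q$ times the sum of the $m_j$ within distance $2$ of $i$. Summing over $i$ and using (A2) gives $\sum_i\mu_i\le C\sum_im_i$. Note also that $m_i\le C\mu_i$ and $|\delta_i|\le C\mu_i$.

We next prove an inequality in the free model. Let $\kappa_a=\min\{1,(1+1/\eta)\sigma_a\}$. When $b_a>0$, either value of the minimum gives, by \eqref{kkt},
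\begin{equation}\label{kappa}
\frac1{\kappa_a}+\frac{\zeta_a}{1+\eta}\le\frac1{\sigma_a}.
\end{equation}
For $h\in\mathcal F^n$ put
\[
U_a=\|((A^\fr)^*h)_a\|,\quad
V_a^2=(1+\eta)\sum_{i\sim a}m_i\|\ell_{ia}^*h_i\|^2 .
\]
The vector $\sum_iw_{ia}\ell_{ia}h_i$ has squared norm $\sum_iw_{ia}^2\|h_i\|^2$, and it equals $((A^\fr)^*h)_a-\sum_iw_{ia}\ell_{ia}^*h_i$. By the triangle inequality, Cauchy--Schwarz and \eqref{kappa},
\begin{align*}
\sigma_a\sum_iw_{ia}^2\|h_i\|^2
&\le\sigma_a\Big(U_a+\sqrt{\zeta_a/(1+\eta)}\,V_a\Big)^2\\
&\le\kappa_aU_a^2+V_a^2 .
\end{align*}
Sum over the factors with $b_a>0$, and use $\sum_a\|\ell_{ia}^*h_i\|^2\le\|h_i\|^2$. This yields
\begin{equation}\label{freeineq}
A^\fr\diag(\kappa)(A^\fr)^*+\diag(\delta_i+\eta m_i)\succeq0 .
\end{equation}

It remains to transfer \eqref{freeineq} to $A$. Rows with $\mu_i=0$ vanish identically, and we discard them. Put $\tilde A_{ia}=A_{ia}\sqrt{\kappa_a/\mu_i}$ and $\tilde\Delta=\diag((\delta_i+\eta m_i)/\mu_i)$. On edges we have $\kappa_a/\mu_i\le1+1/\eta$, and $\|\tilde\Delta\|\le T$ for a constant $T>0$. Let
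\[
B=\big[\tilde A,\ (\tilde\Delta+TI)^{1/2}\big],\qquad
N=\begin{bmatrix}I&B\\B^T&0\end{bmatrix}.
\]
By \eqref{freeineq}, $B^\fr(B^\fr)^*\succeq TI$.

Write $\phi(s)=(1+\sqrt{1+4s})/2$. For $0<t<\phi(T)$, the Schur complement $(1-t)I+B^\fr(B^\fr)^*/t$ of $N^\fr-tI$ is positive and invertible. So $N^\fr$ has no spectrum in $(0,\phi(T))$. Each eigenvalue $s$ of $BB^T$ gives an eigenvalue $\phi(s)\ge1$ of $N$. By Theorem \ref{free}, w.h.p.\ every such $s$ is at least $T-\eta$. In other words, $\tilde A\tilde A^T+\tilde\Delta\succeq-\eta I$.

Undo the scaling and use $\kappa_a\le1$ and $m_i\le C\mu_i$. This proves the assertion with $(C+1)\eta$ in place of $\eta$, where $C$ depends only on $C_0$. Since $\eta$ was arbitrary, the lemma follows.
\end{proof}

\begin{thm}\label{dm}
Assume (A1)--(A3) and $\rho(W)\le1-\epsilon$ for a fixed $\epsilon>0$. Then w.h.p., for all $\Phi$ and $D_0$, the matrix $A\Phi A^T$ is not a CMTFA solution.
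\end{thm}
\begin{proof}
Take $\lambda=1+\epsilon$. Then $\lambda\rho<1$, so $b=b^{(\lambda)}\ne0$. Let $\Delta=\diag(\delta_i(b)+\eta\mu_i)$ with $\eta=\epsilon/C$. By Lemma \ref{feas} and \eqref{sumdelta}, $\Tr\Delta\le-\|b\|^2<0$, and w.h.p.\ $AA^T+\Delta\succeq0$. For small $t>0$,
\[
A\Phi A^T+t\Delta\succeq t(AA^T+\Delta)\succeq0,\qquad D_0-t\Delta\succeq0 .
\]
This is a feasible decomposition of smaller trace.
\end{proof}

The bounds in Lemmas \ref{cert} and \ref{feas} match, and together they identify the solution. Only its diagonal is unknown.

\begin{thm}\label{formula}
Assume (A1)--(A3) and $\Phi=I$. Let $\delta_i=\delta_i(b^*)$ be given by \eqref{psi} and \eqref{delta}. For every fixed $\eta>0$, w.h.p.\ the MTFA solution $L^*$ satisfies
\begin{gather*}
\sum_i\big|L^*_{ii}-(AA^T)_{ii}-\delta_i\big|\le\eta n,\\
\big|\Tr(AA^T)-\Tr L^*-\|b^*\|^2\big|\le\eta n .
\end{gather*}
The same holds for the CMTFA solution if $(D_0)_{ii}-\delta_i\ge\epsilon$ for all $i$, with $\epsilon>0$ fixed.
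\end{thm}
\begin{proof}
Take $\eta$ small and put $L^0=AA^T+\diag(\delta_i+\eta)$. By Lemma \ref{feas}, w.h.p.\ $L^0\succeq0$. Under the additional hypothesis it is also feasible for CMTFA. In either case $\Tr L^*\le\Tr L^0$. By \eqref{sumdelta}, both $L=L^*$ and $L=L^0$ satisfy
\begin{equation}\label{upper}
\Tr(L-AA^T)\le-\|b^*\|^2+\eta n .
\end{equation}

Apply Lemma \ref{flat} to the allocation of Lemma \ref{dual}(ii), and divide by $1+2\eta$. The resulting supplies satisfy $0\le c_a-s_a\le b^*_a+2\eta c_a$. By Lemma \ref{cert}, w.h.p.\ there is a correlation matrix $R$ with $\Tr(A^TRA)\le\|b^*\|^2+C\eta n$. Here and below $C$ does not depend on $\eta$. Since $L-AA^T$ is diagonal, \eqref{upper} gives $\Tr(LR)\le C\eta n$.

Let $S$ be a diagonal matrix of signs. Then $SRS$ is also a correlation matrix. By \eqref{fock}, $\|A^\fr\|$ is at most the sum of the largest row norm and the largest column norm of $W$. Theorem \ref{free} therefore gives $\|A\|\le C$ w.h.p., and so $\Tr(LSRS)\le n\|A\|^2+\eta n\le Cn$. By Cauchy--Schwarz,
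\[
|\Tr(LSR)|^2\le\Tr(LR)\,\Tr(LSRS)\le C\eta n^2 .
\]
Choose $S_{ii}$ to be the sign of $L^*_{ii}-L^0_{ii}$. Then
\[
\sum_i|L^*_{ii}-L^0_{ii}|=\Tr\big((L^*-L^0)SR\big)\le C\sqrt\eta\,n .
\]
As $\eta$ is arbitrary, this proves the first bound. The second follows from the first and \eqref{sumdelta}.
\end{proof}

\section{Numerical Examples}
The numbers in this section are evaluations of the formulas above.

\emph{Balanced weights.} The choice $b_a=1/c_a$ and Cauchy--Schwarz show that $\rho\le\sqrt{n/k}$ for every $W$. Suppose all rows have norm $r$ and all columns have norm $c$. Then $W/r$ is an allocation with $s_a/c_a=c/r=\sqrt{n/k}$, so the bound is attained. Under (A1)--(A3), such a model is recovered up to $k=(1-\epsilon)n$ factors, whatever its graph.

\emph{Unequal observables.} Let $w_{ia}=\alpha_i/\sqrt k$ with $\alpha_i\ge0$, and put $\tau=\|\vec\alpha\|/\sqrt k$. By symmetry and convexity, constant vectors are optimal in \eqref{rho} and \eqref{psi}. We obtain
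\begin{gather*}
\rho=\frac{\sum_i\alpha_i}{\sqrt k\,\|\vec\alpha\|},\qquad
\delta_i=(1-\rho)_+\,\alpha_i(\tau-\alpha_i),\\
\|b^*\|^2=\Big(\|\vec\alpha\|-\frac1{\sqrt k}\sum_i\alpha_i\Big)_+^2 .
\end{gather*}
This parallels the dominant star of \cite{hasan}. There too the solution lowers the diagonal entry of the strong observable and raises those of the weak ones, and the trace falls by a square, $(|\alpha_1|-\sum_{i>1}|\alpha_i|)^2$.

For instance, use random signs, and let $\alpha_i=0.9$ for one tenth of the observables and $\alpha_i=0.1$ for the rest. The threshold is $k=0.36n$. At $k=0.64n$ we have $\rho=0.75$ and $\tau=0.375$. With $\Phi=I$ and unit variances, CMTFA then reports the common variances $0.81$ and $0.01$ as about $0.692$ and $0.017$.

\section{Building a Gaussian Tree}
Consider a rooted tree of latent nodes, with each observable attached to one node. Let $S_v$ be the set of observables attached to $v$ or below it. Node $v$ carries $k_v\ge1$ factors. Each of them has weight $w_{ia}=\alpha_i\beta_v$ for $i\in S_v$, and weight zero otherwise, where $\alpha_i,\beta_v>0$. With $\Phi=I$ this is a Gaussian latent tree with vector nodes: the state at $v$ consists of the factors of $v$ and of its ancestors.

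Put $d_v^2=k_v\sum_{i\in S_v}\alpha_i^2$. For $t>0$, define from the leaves upward
\begin{equation}\label{rec}
h_v=\sum_{i\text{ attached to }v}\alpha_i+\sum_{u\text{ child of }v}\sqrt{h_u^2-t^2d_u^2}\,.
\end{equation}
We say that the recursion \emph{survives} if $h_v\ge td_v$ at every node, including the root.

\begin{thm}\label{tree}
For these weights, $\rho\ge t$ if and only if \eqref{rec} survives.
\end{thm}
\begin{proof}
Use Lemma \ref{dual}, and average an allocation over the factors of each node, so that $y_{ia}=\xi_{iv}/\sqrt{k_v}$. Then $\rho\ge t$ if and only if there are $\xi_{iv}\ge0$, for $i\in S_v$, with
\[
\sum_v\xi_{iv}^2\le1,\qquad\sum_{i\in S_v}\alpha_i\xi_{iv}=td_v .
\]

Suppose such numbers exist. Let $H_v=\sum_{i\in S_v}\alpha_i(\sum_u\xi_{iu}^2)^{1/2}$, where $u$ runs over $v$ and its ancestors. Define $H_v'$ in the same way with $u=v$ omitted. The triangle inequality in the plane gives $H_v^2\ge(H_v')^2+t^2d_v^2$. Moreover, $H_v$ is at most the sum of the attached $\alpha_i$ and of the $H_u'$ over the children of $v$. By induction, $td_v\le H_v\le h_v$ at every node.

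Conversely, suppose the recursion survives. Define $\varphi_v\in[0,\pi/2]$ by $\sin\varphi_v=td_v/h_v$. Let $\pi_{iv}$ be the product of $\cos\varphi_u$ over the nodes $u$ strictly below $v$ with $i\in S_u$. By \eqref{rec} and induction, $\sum_{i\in S_v}\alpha_i\pi_{iv}=h_v$. So $\xi_{iv}=\pi_{iv}\sin\varphi_v$ satisfies the equations. For each $i$, the sum of its squares telescopes to at most $1$.
\end{proof}

Each cluster thus uses part of its capacity $h_v$ and passes only the remainder upward. For example, take two clusters of $n/2$ observables with $\alpha_i=1$, carrying $0.48n$ and $0.18n$ factors, and let all $\beta_v=n^{-1/2}$. Each cluster alone is recovered. At $t=1$ they pass up $0.1n$ and $0.4n$. If they are joined by a root with $k_0$ factors, the threshold for the whole tree is $k_0=n/4$.

A path of latent nodes gives the lower triangular pattern that is commonly used to fix the rotation in a factor model.

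\begin{cor}\label{triangular}
Let $w_{ia}=n^{-1/2}$ for $a\le i$ and $w_{ia}=0$ otherwise. Let the multipliers be standard Gaussian or satisfy (A3) with $q=n$, and let $k/n\to\kappa\in(0,1)$. Then CMTFA recovers the model w.h.p.\ if
\[
\kappa<1-e^{-\pi/2}=0.792\ldots,
\]
and fails w.h.p.\ if $\kappa>1-e^{-\pi/2}$.
\end{cor}
\begin{proof}
Assumptions (A1) and (A2) hold with $q=n$. The recursion is $h_k=n-k+1$ and
\[
h_a=1+\sqrt{h_{a+1}^2-t^2(n-a)} .
\]
Put $x=1-a/n$. While $h_a/n$ stays away from zero, this is an Euler scheme for
\[
H'(x)=1-\frac{t^2x}{2H(x)},\qquad H(1-\kappa)=1-\kappa,
\]
with local error $O(n^{-2})$. So $h_a/n\to H(x)$ uniformly on compact intervals where $H>0$.

With $H=xu$, the equation becomes $xu'=-(2u^2-2u+t^2)/(2u)$. For $t$ near $1$, the solution reaches zero at
\[
x_t=(1-\kappa)\exp\int_0^1\frac{2u\,du}{2u^2-2u+t^2}.
\]
This is continuous in $t$, and $x_1=(1-\kappa)e^{\pi/2}$.

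If $x_1>1$, then $x_t>1$ for some fixed $t>1$. The recursion survives for large $n$, and Theorems \ref{tree} and \ref{nd} give recovery.

If $x_1<1$, then $x_t<1$ for some fixed $t<1$. For any small $\eta>0$ and large $n$, the value $h_a$ falls below $\eta n$ before $x$ reaches $x_t$. From then on each step lowers it by at least $t^2(1-k/n)/(2\eta)-1\ge1$. So the recursion stops within $\eta n$ further steps, which is before the root if $\eta<1-x_t$. Hence $\rho<t$, and Theorem \ref{dm} applies.
\end{proof}

\section{Conclusion}
For random loadings satisfying (A1)--(A3), exact recovery by CMTFA has a sharp threshold at $\rho(W)=1$. For uncorrelated factors, one concave maximization in $k$ variables describes the minimum trace solution to first order on both sides of it. For nested factors with product weights, the criterion can be checked cluster by cluster through \eqref{rec}. We have not determined the behavior inside the window $\rho=1+o(1)$, the rank of the solution in the dominant case, or the threshold for weight patterns that violate (A1) or (A2).

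\end{document}
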